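# NECESSARY AND SUFFICIENT CONDITIONS FOR THE UNIFORM CONVERGENCE OF MULTIVARIATE KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(X_i,Y_i)$ be independent copies of $(X,Y)\in R^k\times R$, where $E|Y|<\infty$ and $m(x)=E(Y|X=x)$ is uniformly continuous. No density is assumed. The kernel estimate of $m$, with one bandwidth for each coordinate, is studied on sets where its expected total weight stays away from zero. The weight function is nonnegative, Hölder continuous, compactly supported and positive at the origin.

A criterion of three-series type, involving the distribution of a single observation, is given for uniform convergence in probability, with probability one (for regular bandwidths), and completely. It is necessary whenever the errors are uniformly nondegenerate. For complete convergence it is sufficient for every distribution with $E|Y|^p<\infty$ for some $p>1$, provided the weight function is Lipschitz and decreasing in each $|u_i|$, the bandwidths decrease smoothly, and the sets increase. For all three modes it is sufficient if the design is doubling and the set is its support, or if the errors have bounded conditional moments of high enough order.

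For a design density bounded above and below on a rectangle, the exact bandwidth thresholds under $E|Y|^p<\infty$ follow. For $p=1$, no estimate of any kind is uniformly consistent for all continuous $m$.

*Key words and phrases:* Regression function estimates, weight function, bandwidth sequences, complete convergence, arbitrary design.

*AMS Classification:* Primary 62G08, Secondary 60F15.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$, where $X$ has distribution $\mu$ on $R^k$ and $E|Y|<\infty$. The Nadaraya–Watson estimate of $m(x)=E(Y|X=x)$ is

$$\hat m_n(x)=\sum_{i=1}^nY_iW\Big(\frac{x-X_i}{b(n)}\Big)\Big/\sum_{i=1}^nW\Big(\frac{x-X_i}{b(n)}\Big),$$

where $b(n)=(b_1(n),\dots,b_k(n))\to0$ and division by $b(n)$ is coordinatewise. Put $B_n=b_1(n)\cdots b_k(n)$. For nonempty closed sets $D_n$, the global error is

$$\Delta_n=\sup_{x\in D_n}|\hat m_n(x)-m(x)|,\tag{1.1}$$

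with $\Delta_n=\infty$ if a denominator vanishes.

Following Nadaraya [14], Cheng and Taylor [4] proved that $\Delta_n\to0$ completely for a class of continuous weight functions. They assumed $nB_n^2>n^\delta$, a bounded response, and a design density bounded below on an interior set. They suggested that a moment condition could replace boundedness, and they expected strong laws to require more than weak laws.

For bounded responses and a positive density, the condition $nB_n/\log n\to\infty$ is exact (Collomb [5]). Sufficient conditions for unbounded responses were given by Devroye [6], Mack and Silverman [12], Bierens [3], and Einmahl and Mason [7]. Giné, Koltchinskii and Zinn [9] found exact conditions for weighted norms of density estimates under regularity assumptions on the density.

The purpose here is to decide, for a given distribution and given bandwidths, whether $\Delta_n\to0$ and in which mode. One criterion is shown to be necessary for nondegenerate errors (Lemma 3). It is sufficient in three situations:

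- For complete convergence, the distribution may be arbitrary apart from a moment of order above one, if $W$, $b(n)$ and $D_n$ are regular (Theorem 1).
- For all three modes, the response may be any integrable variable, if the design is doubling and $D_n$ is its support (Theorem 2(A)).
- For all three modes, the design may be arbitrary, if the errors have enough bounded conditional moments (Theorem 2(B)).

Section 3 shows that the criterion need not be sufficient when all of this regularity is absent. Its form is modelled on Nagaev's criterion [15] for the strong law of large numbers.

Throughout, $m$ is uniformly continuous on $R^k$. The function $W:R^k\to[0,1]$ is Hölder continuous of order $\alpha\in(0,1]$, vanishes outside $[-1,1]^k$, and has $W(0)>0$. Fix $\rho>0$ such that $W\ge W(0)/2$ on $[-\rho,\rho]^k$, and write $\Pi(x,b)=\prod_i[x_i-b_i,x_i+b_i]$.

A *window* is a pair $t=(x,b)$. Put

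$$W_t=W\Big(\frac{x-X}{b}\Big),\quad \mu_t=EW_t,\quad w_t=\frac{W_t}{\mu_t},\quad \xi=Y-m(X),\quad \zeta=1+|\xi|.$$

An extra subscript $i$ denotes the value at $(X_i,Y_i)$. The windows in use at sample size $n$ form the set $T_n=D_n\times\{b(n)\}$. It is assumed that

$$n\mu_t\ge c_0>0\qquad\text{for all }t\in T_n\text{ and all large }n.\tag{1.2}$$

In the classical setting this says only that $\liminf nB_n>0$. Necessity statements require that the errors be nondegenerate: for some $c_1>0$,

$$P[\,|Y-Y'|\ge c_1\mid X]\ge c_1\quad\text{a.s.},\tag{1.3}$$

where $Y'$ is a conditionally independent copy of $Y$ given $X$. Statements about convergence with probability one always assume that

$$K^{-1}\le b_i(n')/b_i(n)\le K\qquad\text{for }n\le n'\le2n.\tag{1.4}$$

**DEFINITION.** Let $N$ be a sample size and $0<\varepsilon\le1/32$. For a random variable $0\le V\le\varepsilon^2$, let

$$I(V)=\sup_{s\ge0}\{s\varepsilon-NE(\cosh sV-1)\}.$$

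Put $U_t=\zeta w_t/N$, $V_t=\min(U_t,\varepsilon^2)$ and $I_t=I(V_t)$. Partition $R^k$ into a grid of *cells* $Q$ with side lengths $b(N)$. For a set $T$ of windows, let $U^*=\sup_{t\in T}U_t$ and

$$R(N,T)=NP[U^*>\varepsilon^2]+\sum_Q\ \sup_{t=(x,b)\in T,\ x\in Q}e^{-I_t}.\tag{1.5}$$

The sum is over the *occupied* cells, those containing such an $x$. Finally, let

$$\beta_n=\sup_{t\in T_n}\big|E[\xi w_t;\ \zeta w_t>n]\big|.$$

The *criterion* holds if $\beta_n\to0$ and, for all sufficiently small $\varepsilon$,

- $R(n,T_n)\to0$, for convergence in probability;
- $\sum_jR\big(2^j,\bigcup_{2^j\le n<2^{j+1}}T_n\big)<\infty$, for convergence with probability one;
- $\sum_nR(n,T_n)<\infty$, for complete convergence.

Complete convergence means that $\sum_nP[\Delta_n>u]<\infty$ for every $u>0$.

Four known inequalities will be used. In them $S_l=Z_1+\dots+Z_l$ is a sum of independent random vectors, and $\sigma_1,\sigma_2,\dots$ are independent random signs.

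**(P1)** (Lévy; [11], Proposition 2.3.) For symmetric $Z_i$, both $P[\max_{l\le n}\|S_l\|>u]$ and $P[\max_{i\le n}\|Z_i\|>u]$ are at most $2P[\|S_n\|>u]$.

**(P2)** (Contraction; [11], Theorem 4.4.) For fixed vectors $v_i$ and $|a_i|\le1$, $P[\|\sum a_i\sigma_iv_i\|>u]\le2P[\|\sum\sigma_iv_i\|>u]$.

**(P3)** (Montgomery-Smith [13].) For identically distributed $Z_i$ and $l\le n$, $P[\|S_l\|>u]\le3P[\|S_n\|>u/10]$. Also $P[\max_{l\le n}\|S_l\|>u]\le9P[\|S_n\|>u/30]$.

**(P4)** (Fuk and Nagaev [8].) For real, centered, identically distributed $Z_i$ and $p\ge2$,

$$P[|S_n|>u]\le C_pnu^{-p}E|Z_1|^p+2\exp\{-c_pu^2/(nEZ_1^2)\}.$$

All sums below are continuous in $t$. Suprema can therefore be taken, and windows selected, within countable sets, and (P1)–(P3) apply by passage to the limit from finite sets.

## 2. Main results

The three modes are treated together. A *stage* is one of the pairs $(N,T)$ that appear in the criterion for the mode under discussion. For each $t\in T$, fix a sample size $n(t)\in[N,2N)$ of that stage with $t\in T_{n(t)}$. A sequence indexed by stages is *negligible* if it tends to zero (first mode) or is summable (other two modes). Finitely many stages may be ignored.

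Constants $C,c$ do not depend on the stage, the window or $\varepsilon$, while $C_\varepsilon,c_\varepsilon$ may depend on $\varepsilon$. Let $Q^*$ be a fixed dilate of the cell $Q$ that contains $\Pi(x,b)$ for all $x\in Q$ and all bandwidths $b$ of the stage. The sets $Q^*$ overlap boundedly, so by (1.2) at most $CN$ cells are occupied. For a function $g$ of $(X,Y)$, put

$$S(g)=\max_{n\le2N}\Big|\sum_{i\le n}\{g(X_i,Y_i)-Eg\}\Big|.$$

**LEMMA 1.** *Let $0\le V\le\varepsilon^2$ be a function of $(X,Y)$ which is not a.s. zero. Put $I=I(V)$ and $M_r=NEV^r$.*

*(a) If $|g|\le V$ and $r\ge1$, then $P[S(g)>2r\varepsilon]\le2e^{-rI}$.*

*(b) $I\le\varepsilon^2/(2M_2)$, and for each fixed $r\ge2$,*

$$e^{-I}\le C_\varepsilon\big\{e^{-\varepsilon^2/(4M_2)}+\min(M_r,1)^{1/(4\varepsilon)}\big\}.$$

*(c) If $\nu$ is an independent Poisson variable with mean $N/4$, and $q=P[|\sum_{i\le\nu}\sigma_iV_i|>\varepsilon^2]$, then $e^{-I}\le8q$.*

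**PROOF.** Write $\psi(s)=NE(\cosh sV-1)$.

(a) Use $e^y-1-y\le2(\cosh y-1)$ and $4(\cosh(y/2)-1)\le\cosh y-1$. They show that the centered sum of $2N$ terms has moment generating function at most $e^{\psi(s)}$ at $\pm s/2$. Doob's inequality bounds the probability by $2e^{-rs\varepsilon+\psi(s)}\le2e^{-r(s\varepsilon-\psi(s))}$.

(b) The first bound follows from $\psi(s)\ge s^2M_2/2$. The second is trivial if $M_r\ge1$. Otherwise, $\cosh y-1\le y^2+y^re^y$ for $y\ge0$ gives

$$\psi(s)\le s^2M_2+C_\varepsilon e^{2s\varepsilon^2}M_r.$$

Take $s=\min\{\varepsilon/(2M_2),\ \log(1/M_r)/(2\varepsilon^2)\}$. Then $I\ge s\varepsilon/2-C_\varepsilon$, as required.

(c) Here $q>0$, and it may be assumed that $q\le1/8$. The sum is the value $Z$ at time one of a symmetric compound Poisson process with jumps at most $a=\varepsilon^2$. Hoffmann-Jørgensen's stopping argument (see [11]) is applied. When the modulus of the process first exceeds $a$, it is at most $2a$. The strong Markov property and (P1) then give $P[|Z|>2al]\le(2q)^l$ for $l\ge0$. With $s=\log(1/(4q))/(2a)$,

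$$e^{\psi(s)/4}=Ee^{sZ}\le\sum_{l\ge0}e^{2as(l+1)}(2q)^l=\frac1{2q}\le(4q)^{-2}.$$

Thus $\psi(s)\le16as\le s\varepsilon/2$, and $I\ge s\varepsilon/2\ge\log(1/(4q))$. ∎

The *middle block* $J$ of a stage consists of the last $\lfloor N/2\rfloor$ indices in $\{1,\dots,N\}$. The next lemma is a variant of a device of Baum, Katz and Stratton [2]. The observations in it may carry auxiliary variables, provided they remain independent.

**LEMMA 2.** *For each stage, let the event $A$ depend on the observations in $J$, and let the event $F$ depend on those with index below $2N$. Suppose that, on $A$, the conditional probability of $F$ given the middle block is at least $c>0$. According to the mode, suppose that $P(F)\to0$, that a.s. only finitely many $F$ occur, or that $\sum P(F)<\infty$. Then $P(A)$ is negligible.*

**PROOF.** Since $P(F)\ge cP(A)$, only the second mode needs proof. Index its stages by $j$, where $N=2^j$. The events $A_j$ are independent.

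Suppose that $\sum P(A_j)=\infty$, and restrict $j$ to a parity along which the series diverges. Given $j_0$, choose $j_1$ so that some $A_j$ with $j_0\le j\le j_1$ occurs with probability at least $1/2$. The event that $j$ is the last such index is the intersection of $A_j$ with an event independent of $(A_j,F_j)$. Summing over $j$ gives $P(\bigcup_{j\ge j_0}F_j)\ge c/2$ for every $j_0$, a contradiction. ∎

**LEMMA 3.** *If (1.3) holds and $\Delta_n\to0$ in one of the three modes, then the criterion for that mode holds.*

**PROOF.** *Step 1: the denominator.* Let $Y_i'$ be conditionally independent copies of $Y_i$ given $X_i$, and put $\eta_i=Y_i-Y_i'$. The error $\Delta_n'$ based on the $Y_i'$ also tends to zero. For $u>0$, let $A$ be the event that, for some $t\in T$,

$$\Big|\sum_J\eta_iw_{ti}\Big|>u\Big(N+\sum_Jw_{ti}\Big).\tag{2.1}$$

Select such a $t$ using the middle block. By Markov's inequality, the remaining indices $i\le n(t)$ have total weight $\sum w_{ti}\le4N$ with probability at least $1/2$. Given the $X_i$, their contribution to $\sum\eta_iw_{ti}$ is symmetric. Hence $\Delta_{n(t)}+\Delta_{n(t)}'>u/4$ with conditional probability at least $1/4$. By Lemma 2, $P(A)$ is negligible.

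Write $\eta_i=\sigma_i|\eta_i|$ and fix an integer $h\ge1/c_1$. By (1.3) and extra randomization, there are variables $\delta_i\in\{0,1\}$, constructed without reference to the signs, such that $c_1\delta_i\le|\eta_i|$ and $P[\delta_i=1|X_i]=1/h$. By (P2), the event (2.1) still has negligible probability, for every $u$, when $\eta_i$ is replaced by $\sigma_i\delta_i$.

The set $G=\{i\in J:\sigma_i\delta_i=1\}$ is independent of the $X_i$. If $\sum_Gw_{ti}>4N$ for some $t$, select $t$ using only $G$ and $(X_i)_{i\in G}$. With conditional probability at least $1/2$, $\sum_{J\setminus G}w_{ti}\le N$. The modified event (2.1) then occurs with $u=1/2$. Hence $P[\sup_t\sum_Gw_{ti}>4N]$ is negligible.

The block $J$ splits at random into $2h$ sets distributed as $G$, and five blocks of size $|J|$ cover $\{1,\dots,2N\}$. Therefore

$$P\Big[\sup_t\sum_{i\le2N}w_{ti}>40hN\Big]\quad\text{is negligible.}\tag{2.2}$$

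It follows that $P[\sup_t|\sum_J\sigma_i\delta_iw_{ti}|>uN]$ is negligible for every $u$. Splitting $J$ at random into $h$ sets shows that

$$P\Big[\sup_t\Big|\sum_J\sigma_iw_{ti}\Big|>uN\Big]\quad\text{is negligible for every }u>0.\tag{2.3}$$

*Step 2: the numerator.* By uniform continuity of $m$,

$$\hat m_n(x)-m(x)=\frac{\sum_{i\le n}\xi_iw_{ti}}{\sum_{i\le n}w_{ti}}+o(1),\qquad t=(x,b(n)),\tag{2.4}$$

with a nonrandom bound on the last term, uniform in $x$. By (2.2), $\sup_{t\in T_n}|n^{-1}\sum_{i\le n}\xi_iw_{ti}|\to0$ in the given mode.

By (P3) for real variables, any sum of at most $n(t)$ terms $\xi_iw_{ti}$ is $o(N)$ in probability, uniformly in $t$. This applies to the terms outside $J$. Lemma 2 therefore shows that $P[\sup_t|\sum_J\xi_iw_{ti}|>uN]$ is negligible for every $u$.

Now introduce independent signs, condition on them, and apply (P3) in the supremum norm to the terms of each sign. This gives (2.3) with $\xi_iw_{ti}$ in place of $w_{ti}$, and hence with $|\xi_i|w_{ti}$. Consequently

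$$\pi(u)=P\Big[\sup_t\Big|\sum_J\sigma_iU_{ti}\Big|>u\Big]\quad\text{is negligible for every }u>0.$$

*Step 3: the criterion.* Independent events satisfy $P(\bigcup A_l)\ge\frac12\min(1,\sum P(A_l))$. By (P1), $P[\max_JU_i^*>\varepsilon^2]\le2\pi(\varepsilon^2)$. So the first term of (1.5) is negligible.

In each occupied cell choose a window $t_Q$ attaining at least half of the supremum in (1.5). The cells fall into boundedly many classes, within each of which these windows have disjoint supports. Within a class, the Poisson sums $Z_Q=\sum_{i\le\nu}\sigma_iU_{t_Qi}$ are independent. By (P1),

$$P[\max_Q|Z_Q|>\varepsilon^2]\le2\pi(\varepsilon^2)+P[\nu>|J|],$$

and the last term is exponentially small in $N$. Thus $\sum_QP[|Z_Q|>\varepsilon^2]$ is negligible. By (P2) and Lemma 1(c), so is the second term of (1.5).

Finally, each mode implies convergence in probability, so $R(n,T_n)\to0$. By Lemma 1(b),

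$$nE\min(U_t,1)^2\le\varepsilon^2/(2I_t)+nP[U_t>\varepsilon^2]\to0$$

uniformly in $t\in T_n$. Hence $n^{-1}\sum_{i\le n}\xi_iw_{ti}1[U_{ti}\le1]$ tends to zero in probability and has vanishing variance, both uniformly in $t$. Its mean must tend to zero uniformly. Since $E\xi w_t=0$, this says that $\beta_n\to0$. ∎

For sufficiency, let $\chi$ stand for either $1$ or $\xi$, and put

$$g_t=N^{-1}\chi w_t1[U^*\le\varepsilon^2],\qquad\text{so that }|g_t|\le V_t.$$

**LEMMA 4.** *Suppose that $\beta_n\to0$. Suppose also that, for all small $\varepsilon$ and both choices of $\chi$, the sequences $NP[U^*>\varepsilon^2]$ and $P[\sup_tS(g_t)>C\varepsilon]$ are negligible. Then $\Delta_n\to0$ in the given mode.*

**PROOF.** Put $a=NP[U^*>\varepsilon^2]$. Outside an event of probability $2a$, the truncation changes none of the first $2N$ observations.

For $t\in T_n$, the truncation changes $Ew_t=1$ by at most $2a/c_0$, by (1.2). It changes $E\xi w_t=0$ by at most $\beta_n+2a$, because $\zeta w_t>n$ implies $U^*>\varepsilon^2$, and $|\xi|w_t\le2N$ otherwise.

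Since $\varepsilon$ is arbitrarily small, $n^{-1}\sum w_{ti}\to1$ and $n^{-1}\sum\xi_iw_{ti}\to0$ uniformly on $T_n$ in the given mode. Now use (2.4). ∎

The first theorem places no restriction on the design, and its conditions involve no sum over cells.

**THEOREM 1.** *Assume (1.2) and the following.*

*(i) $E|Y|^p<\infty$ for some $p>1$.*

*(ii) $W$ is Lipschitz, and $W(u)\ge W(v)$ whenever $|u_i|\le|v_i|$ for all $i$.*

*(iii) $D_n\subset D_{n+1}$ and $1\le b_i(n)/b_i(n+1)\le1+K/n$.*

*Then $\Delta_n\to0$ completely if $\beta_n\to0$ and, for all small $\varepsilon$ and with $N=n$,*

$$\sum_nnP\Big[\sup_{t\in T_n}U_t>\varepsilon^2\Big]<\infty,\qquad\sum_n\sup_{t\in T_n}e^{-I_t}<\infty.\tag{2.5}$$

*Under (1.3) these conditions are also necessary.*

**PROOF.** Necessity is contained in Lemma 3. For sufficiency, assume $p\le2$ and put $\delta=(p-1)/(p+1)$.

Fix $t=(x,b(n))\in T_n$. By the second series in (2.5), there is an $n'\in[n,n+n^\delta]$ such that $t'=(x,b(n'))$ has $e^{-I_{t'}}\le C_\varepsilon n^{-\delta}$. Here $I_{t'}$ and $V_{t'}$ are computed with $N=n'$. By (ii) and (iii),

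$$0\le W_t-W_{t'}\le Cn^{\delta-1},\qquad\mu_{t'}\le\mu_t.$$

Split $g_t=g'+g''$ according to $W_t=W_{t'}+(W_t-W_{t'})$. Then $|g'|\le2V_{t'}$, and by (1.2),

$$|g''|\le V:=\min(C\zeta n^{\delta-1},\varepsilon^2).$$

Since $nEV^2\le nEV^p\le Cn^{-\delta}$, Lemma 1(b) gives $e^{-I(V)}\le C_\varepsilon n^{-\delta}$. Apply Lemma 1(a) to both parts with $r=(4k+3)/\delta$. This gives

$$P[S(g_t)>6r\varepsilon]\le C_\varepsilon n^{-4k-3}.\tag{2.6}$$

A grid is now used as in [4]. Choose $Cn^{4k+1}$ windows of $T_n$ so that every point of $D_n$ lies in $\Pi(x,n^{-4}b(n))$ for a chosen center $x$. The sum of (2.6) over these windows is $O(n^{-2})$.

By (1.2), replacing a window by its chosen neighbor changes $w_t$ by at most $Cn^{-2}$. It therefore changes $S(g_t)$ by at most $Cn^{-3}\sum_{i\le2n}(\zeta_i+E\zeta)$, which has mean $O(n^{-2})$. Markov's inequality and Lemma 4 finish the proof. ∎

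**COROLLARY 1.** *Under the assumptions of Theorem 1 and (1.3), $\Delta_n\to0$ completely if and only if the first series in (2.5) converges for all small $\varepsilon$ and*

$$\sum_n\sup_{x\in D_n}P[|\hat m_n(x)-m(x)|>u]<\infty\qquad\text{for all }u>0.$$

**PROOF.** Necessity follows from Theorem 1. Conversely, apply Lemma 3 to arbitrary sequences of one-point sets $\{x_n\}\subset D_n$. This gives $\beta_n\to0$ and the convergence of the second series in (2.5). ∎

**THEOREM 2.** *Assume (1.2) and one of the following.*

*(A) $D_n$ is the support $\Omega$ of $\mu$, and for each $r>0$,*

$$\sup_n\sup_{x\in\Omega}\frac{\mu(\Pi(x,2rb(n)))}{\mu(\Pi(x,rb(n)))}<\infty.$$

*(B) $E(|\xi|^p|X)$ is bounded for some $p>1+2k/\alpha$.*

*Then in each of the three modes, with (1.4) assumed for the second, the criterion implies $\Delta_n\to0$. Under (1.3) it is equivalent to $\Delta_n\to0$.*

**PROOF.** By Lemmas 3 and 4, it suffices to show that

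$$P[\sup_tS(g_t)>C\varepsilon]\le C_\varepsilon R(N,T)\tag{2.7}$$

when $R(N,T)\le1/e$. In that case every $I_t\ge1$.

For windows centered in one cell $Q$, put

$$d(t,t')=\max_i\frac{|x_i-x_i'|+|b_i-b_i'|}{b_i(N)}.$$

Then $|W_t-W_{t'}|\le Cd(t,t')^\alpha1[X\in Q^*]$. Any set of these windows contains a $2^{-l}$-net with at most $C4^{kl}$ elements. Join each element of net $l+1$ to an element of net $l$ within distance $2^{-l}$, and call such a pair a *link of level $l$*. Since $S$ is subadditive, the supremum is at most the maximum on a starting net plus the sum of the maxima over the links of each level from there on.

*Case (A).* Doubling shows that $\mu_t$ is comparable to $\mu(Q^*)$ for all $t\in T$ centered in $Q^*$. Cover $\Omega\cap Q^*$ by boundedly many boxes $\Pi(x_j,\rho b(N))$ with $x_j\in\Omega\cap Q^*$, and put $t_j=(x_j,b(N))\in T$. Then $1[X\in Q^*]/\mu(Q^*)\le C\max_jw_{t_j}$ a.s. For $t,t'$ centered in $Q$, it follows that

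$$|g_t|\le C\max_jV_{t_j},\qquad|g_t-g_{t'}|\le Cd(t,t')^\alpha\max_jV_{t_j}.$$

Let $I=\min_jI_{t_j}$. Split each function according to the index $j$ attaining the maximum, and apply Lemma 1(a) with $r=1+2kl$. A link of level $l$ then satisfies

$$P[S(g_t-g_{t'})>C2^{-\alpha l}(1+2kl)\varepsilon]\le Ce^{-I}e^{-2kl}.$$

The bound with $l=0$ also holds for $S(g_t)$. Since $4<e^2$, the probability that the supremum over the cell exceeds $C\varepsilon$ is at most $Ce^{-I}$. Each $t_j$ is centered in a cell near $Q$, so summation over $Q$ gives (2.7).

*Case (B).* Here $\mu_t$ may vary greatly within a cell. Let $I=\inf I_t$ over the cell, and divide its windows into slices $2^v\le N\mu_t<2^{v+1}$. By (1.2), the integer $v$ is bounded below. On slice $v$, put

$$f_t=2^{-v-1}\chi W_t1[U^*\le\varepsilon^2].$$

Then $|f_t|\le V_t$ and $S(g_t)\le2S(f_t)$.

Consider a link of level $l$ in this slice, and put $\theta=2^{-\alpha l-v}$. Then

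$$2^{-v}|W_t-W_{t'}|\le C\theta,\qquad 2^{-v}NE|W_t-W_{t'}|\le4.$$

Conditioning on $X$ gives $NE|f_t-f_{t'}|^r\le C\theta^{r-1}$ for $r=2$ and $r=p$. Choose $\gamma\in(0,1/2)$ so that $p'=p-1-p\gamma>2k/\alpha$. By (P3) and (P4),

$$P[S(f_t-f_{t'})>\varepsilon\theta^\gamma]\le C_\varepsilon\theta^{p'}.\tag{2.8}$$

The bound with $l=0$ also holds for $S(f_t)$. Put $\kappa=\alpha p'-2k>0$. The links of levels $l\ge l_0$ contribute at most $C\varepsilon$, except with probability $C_\varepsilon2^{-vp'-\kappa l_0}$.

For the slices with $v>I$, take $l_0=0$ and use (2.8) on the starting net too. Since $p'>2$, their total exceptional probability is at most $C_\varepsilon4^{-I}$.

For the slices with $v\le I$, take $l_0=\lceil2I/\kappa\rceil$. Their links also have total exceptional probability at most $C_\varepsilon4^{-I}$. Their starting nets contain at most $e^{C'I}$ windows in all, for a constant $C'$. Lemma 1(a) with $r=C'+1$ bounds $S(f_t)$ on all of them by $2r\varepsilon$, except with probability $2e^{-I}$. Summation over the cells gives (2.7). ∎

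For bounded errors the criterion depends only on the masses of boxes.

**COROLLARY 2.** *Let $\mu$ be arbitrary, let $D_n=D$ be fixed, and let the errors be bounded and satisfy (1.3). Condition (1.2) is not assumed. Put*

$$\Lambda_n(r)=\sum_Q\sup_{x\in Q\cap D}\exp\{-rn\,\mu(\Pi(x,rb(n)))\}.$$

*The estimates with bandwidths $ab(n)$ converge uniformly on $D$ for every $a>0$ if and only if, for every $r>0$,*

- *$\Lambda_n(r)\to0$, for convergence in probability;*
- *$\sum_j\Lambda_{2^j}(r)<\infty$, for convergence with probability one, under (1.4);*
- *$\sum_n\Lambda_n(r)<\infty$, for complete convergence.*

**PROOF.** Either side implies $\inf_Dn\mu(\Pi(x,rb(n)))\to\infty$ for all $r$; consistency implies it because windows must contain observations. Thus (1.2) holds, and eventually $U_t\le C/(N\mu_t)\le\varepsilon^2$. Both $\beta_n$ and the first term of (1.5) then vanish.

For $t=(x,b)$, the Cauchy–Schwarz inequality gives the first of the bounds

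$$\frac1{N\mu(\Pi(x,b))}\le NEV_t^2\le\frac C{N\mu_t}.$$

Lemma 1(b), and the choice $s=c\varepsilon N\mu_t$ in the definition of $I_t$, now give

$$c\varepsilon^2N\mu(\Pi(x,\rho b))\le I_t\le\varepsilon^2N\mu(\Pi(x,b)).$$

Rescaling the cells by a constant changes the sums by bounded factors, and by (1.4) the bandwidths of one stage are comparable. Theorem 2(B) applies. ∎

The *rectangular case* will mean the following. The design has a density that is bounded above and below by positive constants on a rectangle and vanishes elsewhere. Each $D_n$ is the whole rectangle. The bandwidths are nonincreasing and satisfy (1.4), and $\lambda_n=nB_n$ is bounded away from zero. Then (1.2) and (A) hold. With $\lambda=\lambda_N$,

$$c\zeta/\lambda\le U^*\le C\zeta/\lambda,\qquad U_t\le C\zeta1[X\in Q^*]/\lambda\quad\text{for }t\text{ centered in }Q.\tag{2.9}$$

The next result parallels Lai's theorems [10] on delayed sums.

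**COROLLARY 3.** *In the rectangular case, let $\xi$ be nondegenerate and independent of $X$, and let $n^\delta\le\lambda_n\le n^{1-\delta}$ eventually, for some $\delta>0$. Put $q_n(u)=P[|\xi|>u\lambda_n]$. Then $\Delta_n\to0$ in probability, with probability one, or completely if and only if, for all $u>0$, respectively*

$$nq_n(u)\to0,\qquad\sum q_n(u)<\infty,\qquad\sum nq_n(u)<\infty.$$

**PROOF.** By (2.9) and (1.4), these conditions say that the first term of (1.5) is negligible. Each implies $E|\xi|^p<\infty$ for some $p\in(1,2]$. Hence $NEV_t^2\le C\lambda^{1-p}\le CN^{-\delta(p-1)}$. By Lemma 1(b), the sum over cells is $O(N^{-2})$ for small $\varepsilon$. Also $\beta_n\le E[\zeta;\zeta>c\lambda_n]\to0$. ∎

The thresholds change when only an unconditional moment is known, since the variance of the errors may then concentrate near a point.

**THEOREM 3.** *Consider the rectangular case and let $p>1$. Then $\Delta_n\to0$ for every response with $E|Y|^p<\infty$ and continuous regression function if and only if $\liminf B_n/r_n>0$, where $r_n$ is as follows.*

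| | in probability | with probability one | completely |
|---|---|---|---|
| $1<p<2$ | $n^{-(p-1)/p}$ | $n^{-(p-1)/p}$ | no bandwidths suffice |
| $p=2$ | $n^{-1/2}$ | $(n^{-1}\log\log n)^{1/2}$ | no bandwidths suffice |
| $p>2$ | $n^{-p/(p+2)}$ | $n^{-p/(p+2)}$ | $n^{-(p-2)/p}$ |

*For the necessity of the entry containing $\log\log n$, it is assumed that $nB_n^2$ is nondecreasing.*

**PROOF.** *Sufficiency.* Every entry implies $\lambda_n\ge cn^{1/p}$. Hence

$$\beta_n\le Cn\lambda_n^{-p}E[\zeta^p;\zeta>c\lambda_n]\to0.$$

Put $v_Q=NE[\min(\zeta/\lambda,1)^2;X\in Q^*]$. By (2.9) and Lemma 1(b),

$$R(N,T)\le C_\varepsilon NE\min(\zeta/\lambda,1)^{p+2}+C_\varepsilon\sum_Qe^{-c_\varepsilon/v_Q}.\tag{2.10}$$

For $r>p$ and $z\ge1$, splitting each sum where the minimum changes gives

$$\sum_{N=2^j}N\min(zN^{-1/p},1)^r\le Cz^p,\qquad\sum_nn\min(zn^{-2/p},1)^r\le Cz^p.\tag{2.11}$$

So the first term of (2.10) is negligible in every case. For the second term, write $B=B_N$ and recall that convergence with probability one implies convergence in probability.

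If $p<2$, the second term is at most $C_\varepsilon\sum_Qv_Q$. This is summable over $N=2^j$ by (2.11) with $r=2$.

If $p=2$, put $a_N=NB^2$. Then $\sum_Qv_Q\le C/a_N$ and $\max_Qv_Q=o(1/a_N)$. For every fixed $L$, the second term is eventually at most $C_\varepsilon a_N^{-1}e^{-La_N}$. Both entries follow.

If $p>2$ and $B\ge cN^{-(p-2)/p}$, Hölder's inequality gives $v_Q\le C/(NB^{1+2/p})\le CN^{-4/p^2}$. The second term is then summable over all $N$.

Finally, let $p>2$ and $B\ge cN^{-p/(p+2)}$. Put

$$e_i=P[2^i\le\zeta<2^{i+1}],\qquad e_{iQ}=P[2^i\le\zeta<2^{i+1},X\in Q^*],\qquad\gamma_i=2^{ip}e_i.$$

Then $\sum\gamma_i<\infty$, $e_{iQ}\le CB$ and $\sum_Qe_{iQ}\le Ce_i$. With $y_i=2^iN^{-1/(p+2)}$, Minkowski's inequality gives

$$\Big(\sum_Qv_Q^p\Big)^{1/p}\le\frac C{NB^2}\sum_i4^i\min(e_i,B^{1-1/p}e_i^{1/p})\le C\sum_i\gamma_i^{1/p}\min(y_i^{2-p},y_i).$$

The numbers $\min(y_i^{2-p},y_i)$ have bounded sums both over $i$ and over $N=2^j$. By Hölder's inequality, $\sum_{N=2^j}\sum_Qv_Q^p\le C\sum_i\gamma_i$. This suffices because $e^{-c_\varepsilon/v}\le C_\varepsilon v^p$.

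*Necessity.* In each example below, $|Y|\ge1$ and the sign of $Y$ is an independent fair sign. Thus $m=0$, (1.3) holds, and Lemma 3 applies.

Suppose that $\liminf\lambda_n/n^{1/p}=0$. Choose $n_l$ with $\sum(1+\lambda_{n_l})^p/n_l<1$. Independently of $X$, let $|Y|=1+\lambda_{n_l}$ with probability $1/n_l$, and let $|Y|=1$ otherwise. By (2.9), the first term of (1.5) does not tend to zero for small $\varepsilon$.

If $\liminf\lambda_n/n^{2/p}=0$, make the same construction with probabilities $n_l^{-2}$. The first term is then at least $1/n_l$ for $n_l\le n\le2n_l$, so it is not summable. Since $\lambda_n=o(n)$, this case always occurs when $p\le2$.

Suppose next that $p>2$ and $\liminf nB_n^{1+2/p}=0$. Fix $x_0$ in the rectangle. For a sufficiently sparse sequence $n_l$,

$$|Y|=1+\sum_l\lambda_{n_l}^{1/2}\,1[X\in\Pi(x_0,b(n_l))]$$

has a finite $p$th moment. For $N=n_l$ and $t=(x_0,b(N))$ one has $NEV_t^2\ge c_\varepsilon$. By Lemma 1(b), $I_t$ stays bounded, so the criterion fails.

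Lastly, let $p=2$ and $\liminf a_n/\log\log n=0$, where $a_n=nB_n^2$ is nondecreasing. Choose $n_l=2^{j_l}$ so that $u_l=(a_{n_l}/\log j_l)^{1/2}$ is summable. Then

$$Y^2=1+\sum_lu_lB_{n_l}^{-1}\,1[X\in\Pi(x_0,\rho b(n_l))]$$

is integrable. Let $N=2^j$ with $j_l/2\le j\le j_l$, and let $t=(x_0,b(N))$. On the $l$th box, $U_t^2\ge cu_l/(B_{n_l}\lambda_N^2)$. This lower bound is eventually below $\varepsilon^4$, because $B_{n_l}\lambda_N^2=(a_{n_l}/n_l)^{1/2}Na_N\ge c$. Hence

$$NEV_t^2\ge cu_l/a_N\ge c/(u_l\log j_l).$$

By Lemma 1(b), the sum of $e^{-I_t}$ over these $j$ is at least $\frac12j_l^{1-Cu_l}$, which tends to infinity. ∎

For $p=1$ the difficulty is not confined to kernel estimates. The proof uses the rare large values of Bahadur and Savage [1].

**THEOREM 4.** *Let $X$ be uniform on $[0,1]^k$. Let $m_n$ be any estimates that converge to $m$ in probability at each point whenever $Y$ is bounded and $m$ is continuous. Then there are a response with $m\equiv0$ and $E(|Y|\mid X)\le2$, points $x_j$, and integers $n_j\to\infty$ such that $P[m_{n_j}(x_j)>1/2]\to1$.*

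**PROOF.** Let $\Theta$ be uniform on $[0,1]$ and independent of $X$. Fix disjoint balls in the cube, with centers $x_j$. Numbers $q_j$ and continuous functions $0\le\phi_j\le1$ will be chosen in turn, where $\phi_j(x_j)=1$ and $\phi_j$ is supported in the $j$th ball. Put

$$Z_j=\phi_j(X)(1-q_j^{-1}1[\Theta\le q_j]).$$

The response $Y^{(j)}=\sum_{i<j}Z_i+\phi_j(X)$ is bounded and has regression function $\phi_j$. Choose $n_j>n_{j-1}$ so that $P[m_{n_j}(x_j)>1/2]\ge1-1/j$ for this response. Put $q_j=1/(jn_j)$, and require the supports of all later $\phi_i$ to have total volume at most $q_j$.

The response $Y=\sum_jZ_j$ has $E(Y|X)=0$ and $E(|Y|\mid X)\le2$. Also $P[Y\ne Y^{(j)}]\le2q_j$. For $Y$, therefore, $P[m_{n_j}(x_j)>1/2]\ge1-3/j$. ∎

## 3. Comparisons and examples

Theorem 3 makes the suggestion of Cheng and Taylor [4] exact in the rectangular case. At the edge $nB_n^2=n^\delta$ of their bandwidth range, with $0<\delta<1$, a $p$th moment guarantees complete convergence if and only if $p\ge4/(1+\delta)$. Their expectation that a strong law requires more than a weak law holds, on the scale of unconditional moments, only at $p=2$.

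For $p>2$, Einmahl and Mason [7] obtain convergence with probability one for bandwidth volumes down to the order $(n^{-1}\log n)^{1-2/p}$, assuming bounded conditional $p$th moments. Theorem 3 needs only $E|Y|^p<\infty$, includes the boundary, and reaches the smaller order $n^{-p/(p+2)}$. Their results also provide rates and uniformity in the bandwidth, which are not treated here.

The product Epanechnikov weight function and bandwidths $b_i(n)=c_in^{-a_i}$ with $a_i>0$ meet the requirements of Theorem 1 on $W$ and $b(n)$. For the usual choice $b_i(n)=n^{-1/(k+4)}$ in the rectangular case, a $p$th moment guarantees uniform convergence

- in probability if and only if $p\ge\max(1+k/4,\,k/2)$;
- with probability one under the same condition, except that $p>2$ is required when $k=4$;
- completely if and only if $p\ge2+k/2$.

A zero of the design density separates all three modes, even for bounded nondegenerate errors. Let the density be comparable to $\|x\|^s$ on $D=[-1,1]^k$, where $s>0$. Use a common bandwidth $b_n$ satisfying (1.4), with $a_n=nb_n^{k+s}$ nondecreasing. The exponents in Corollary 2 are comparable to $a_n(1+\|z\|)^s$, where $z$ is the integer index of the cell. The exact conditions for the three modes are therefore

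$$a_n\to\infty,\qquad a_n/\log\log n\to\infty,\qquad a_n/\log n\to\infty.$$

The last example shows that some hypothesis such as those of Theorems 1 and 2 is needed. Let $k=2$ and $W(u)=(1-|u_1|)_+(1-|u_2|)_+$, with a common bandwidth $b_n\le1$. For each $j$, choose a large integer $h=h_j$ and then a much larger $n_j$. With $b=b_{n_j}$ and $\tau=1/(4h)$, put

$$z_j=(5j,0),\qquad x_l=z_j+\frac b{2h}(l,-l),\qquad y_l=x_l+b(1-\tau)(1,1),\qquad1\le l\le h.$$

Give mass $j/n_j$ to $z_j$ and mass $1/n_j$ to each $y_l$, and put the remaining mass at the origin. Let $Y=\pm\tau^{-2}$ at the $y_l$ and $Y=\pm1$ elsewhere, with fair signs. All moments of $Y$ are finite if the $n_j$ grow fast enough. Take $D_n=\{x_1,\dots,x_h\}$ for $n=n_j$, and $D_n=\{0\}$ otherwise.

The window at $x_l$ contains only $z_j$, with weight at least $1/4$, and $y_l$, with weight $\tau^2$. Hence $U_t\le8/j$ and $I_t\ge c_\varepsilon j$. Boundedly many cells are occupied, so the criterion for complete convergence holds.

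For large enough $h_j$ and $n_j$, however, with probability tending to one some $y_l$ carries exactly $3j$ observations, all with positive responses, while $z_j$ carries at most $2j$. Then $\Delta_{n_j}\ge1/5$, so there is no convergence even in probability.

The same construction works with $Y=\pm1$ everywhere if $W$ is the indicator of the square. Thus Theorem 2(B) holds for Hölder continuous weight functions, which need not have bounded variation, but fails for the uniform kernel. No exact condition is obtained here for distributions outside the scope of Theorems 1 and 2.
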